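# A Short Proof of the Consistency of Single-Source MUSIC With Randomly Missing Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suryaprakash and Nadakuditi showed that MUSIC consistently locates a single source from a randomly subsampled data matrix when the fraction of observed entries exceeds an explicit threshold. Their setting is a large array with a comparable number of snapshots, low coherence signal and manifold vectors, and independent white noise with bounded moments of all orders. We give a short proof of this theorem, with the same threshold and with almost sure convergence. For a uniform linear array and an identifiable direction away from endfire, the error is $o(1/n)$, where $n$ is the number of sensors. The proof replaces the outer product of each snapshot, one at a time, by a fixed complex multiple of its mean. A single recursion bounds the effect on the resolvent, and the leading singular vector is read off from the result. The only substantial results we import are Burkholder's inequality and the classical bound on the norm of a noise-only matrix.**

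***Index Terms*—Direction of arrival (DOA), martingales, missing data, MUSIC, random matrix theory.**

## I. INTRODUCTION

Estimating the direction of arrival (DOA) of a signal is a basic problem in array processing. For a single source, Schmidt's MUSIC algorithm [2] selects the direction whose manifold vector is best aligned with the leading left singular vector of the data matrix. Stoica and Nehorai [3] analyzed it for a fixed array and many snapshots. When the numbers of sensors and snapshots are comparable, the singular vector retains an error of constant size. Consistency then requires that this error be nearly orthogonal to all manifold vectors at once.

For complete data, Hachem et al. [4] carried out such an analysis for a weighted form of MUSIC in bi-unitarily invariant noise. Vallet et al. [5] treated ordinary MUSIC in Gaussian noise. Deleting entries at random destroys the invariance of these noise models.

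Suryaprakash and Nadakuditi [1] proved consistency with missing entries and general noise. They express the singular vector through several bilinear forms in the noise resolvent, and evaluate these with the Marchenko–Pastur law and the isotropic local law of [7]. They take the limiting overlap from the spiked matrix theorems of [6]. Following [8], they handle the missing entries with the inequalities of Latała and Talagrand and a second resolvent computation.

Noiry [9] gave a short deduction of overlaps from the limit of the resolvent in related spiked models, taking that limit as an input. Such limits are usually proved by establishing concentration, deriving a self-consistent equation, and analyzing its solution; see, e.g., [10], [11].

The contribution of this paper is a short proof of the consistency theorem of [1] that includes a proof of the resolvent limit. It rests on two observations.

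1. By low coherence, each snapshot carries little signal. We may therefore work directly with the resolvent of the signal-plus-noise covariance matrix. Replacing its rank-one terms by a suitable complex multiple of their means changes this resolvent by a martingale and a small drift.
2. At a suitable spectral parameter, this resolvent maps the true manifold vector to an approximate leading eigenvector.

The argument needs no local law, spiked matrix theorem, limiting spectral density, stability analysis or contour integral. It recovers Proposition 1 and Theorems 1 and 2 of [1], which we number in the same way, under a weaker coherence condition.

Several ingredients come from earlier work. Our resolvent limit (Lemma 3) is a deterministic equivalent of a known type [10], [11]. Cheng and Montanari [12] used a martingale interpolation that adds one sample at a time to study ridge regression. Von Soosten and Warzel [13] used a continuous-time counterpart for Wigner matrices. In our version the coefficient is fixed, explicit and complex, so every intermediate resolvent is bounded and no stopping time is needed. The splitting of the masked matrix is from [1], [8], and the passage from the objective function to the angle follows [1], [4].

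Section II describes the model. Section III states the consistency results and derives them from a theorem on the leading singular vector. Section IV concludes, and the Appendix proves that theorem.

## II. DATA MODEL AND THE MUSIC ESTIMATOR

An array of $n$ sensors has unit norm manifold vectors $a(\theta)\in\mathbb C^n$, where $\theta$ ranges over a fixed compact set $\Theta$. For a uniform linear array (ULA) with a spacing of $d>0$ wavelengths, $\Theta\subseteq[0,\pi]$ and

$$a(\theta)=n^{-1/2}\big[1,\ e^{-\mathrm j2\pi d\cos\theta},\ \dots,\ e^{-\mathrm j2\pi(n-1)d\cos\theta}\big]^T. \tag{1}$$

The $m=m(n)$ snapshots of a source at $\theta_0\in\Theta$ form the matrix

$$X=\sigma uv^H+Z,\qquad u=a(\theta_0),$$

where $\sigma>0$ is fixed and $v\in\mathbb C^m$ is a deterministic unit vector. We observe the entrywise product $M\odot X$. The entries of $M$ are independent Bernoulli variables with fixed mean $p\in(0,1]$, independent of $Z$. We assume the following.

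**(A1)** The entries of $Z$ are independent, real or complex, with mean zero and variance $1/m$. For every $q$, the moments $\mathbb E|\sqrt m Z_{ik}|^q$ are bounded uniformly in $i,k,n$.

**(A2)** $n/m\to c\in[0,\infty)$ as $n\to\infty$.

**(A3)** $\varepsilon:=\max(\|u\|_\infty,\|v\|_\infty)=O(n^{-\delta})$ for some $\delta>0$.

Let $\hat u$ be a unit leading left singular vector of $M\odot X$. The MUSIC estimate is any

$$\hat\theta\in\arg\max_{\theta\in\Theta}|a(\theta)^H\hat u|^2 .$$

We write

$$s=p\sigma^2,\qquad p_{\rm crit}=\frac{\sqrt c}{\sigma^2},\qquad \alpha=\frac{\max(s^2-c,\,0)}{s(s+c)}. \tag{2}$$

The conditions $p>p_{\rm crit}$, $s>\sqrt c$ and $\alpha>0$ are equivalent. When they hold, $\alpha=1-\frac{c(1+s)}{s(s+c)}$.

## III. DOA CONSISTENCY WITH MISSING DATA

### A. Consistency for the ULA

**Proposition 1 (Uniform Convergence of the Objective):** For the ULA (1), assume (A1)–(A3) and $p>p_{\rm crit}$. Then

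$$\sup_{\theta\in\Theta}\Big|\,|a(\theta)^H\hat u|^2-\alpha|a(\theta)^Hu|^2\Big|\xrightarrow{\rm a.s.}0. \tag{3}$$

Call $\theta_0$ *identifiable* if it is the only $\theta\in\Theta$ with $d(\cos\theta-\cos\theta_0)\in\mathbb Z$. This is automatic if $d<1/2$, or if $d=1/2$ and $0<\theta_0<\pi$. When it fails, two directions share a manifold vector and no method can distinguish them.

**Theorem 1 (Consistency):** Under the hypotheses of Proposition 1, if $\theta_0$ is identifiable, then

$$\hat\theta\xrightarrow{\rm a.s.}\theta_0\qquad\text{and}\qquad n(\cos\hat\theta-\cos\theta_0)\xrightarrow{\rm a.s.}0 .$$

If also $0<\theta_0<\pi$, then $n(\hat\theta-\theta_0)\to0$ almost surely.

### B. Consistency for Other Geometries

**Corollary 1:** Assume (A1)–(A3) and $p>p_{\rm crit}$. Let $\Theta$ be a compact subset of a Euclidean space, and let $a(\cdot)$ have Lipschitz constant $O(n^K)$ for some $K$. Then (3) holds. If in addition

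$$\limsup_{n\to\infty}\ \sup_{|\theta-\theta_0|\ge r}|a(\theta)^Hu|<1\quad\text{for every }r>0, \tag{4}$$

then $\hat\theta\to\theta_0$ almost surely.

### C. Discussion

The low coherence conditions of [1] bound $\|u\|_\infty$ and $\|v\|_\infty$ by $n^{-1/2}$ and $m^{-1/2}$ up to logarithmic factors. They imply (A3) for every $\delta<1/2$. A random $v$ that is independent of $(M,Z)$ and satisfies (A3) almost surely is covered by conditioning.

The results above follow from Theorem 2 in the Appendix, which gives the limit of $|a^H\hat u|^2$ simultaneously for polynomially many unit vectors $a$. That theorem also shows that these overlaps vanish when $p\le p_{\rm crit}$. The mean squared error formula in [1] rests on a conjecture made there, and we do not consider it.

### D. Proof of Proposition 1

Suppose that $a(\cdot)$ has Lipschitz constant $O(n^K)$. For the ULA this holds with $K=1$. Choose an $n^{-K-1}$-net of $\Theta$ with polynomially many points. Theorem 2 gives (3) with the supremum restricted to the net. Moving from any $\theta$ to the nearest point of the net changes both terms in (3) by $O(1/n)$. This proves Proposition 1 and the first assertion of Corollary 1. ∎

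### E. Proof of Theorem 1

Fix a realization for which (3) holds. Since $\hat\theta$ is a maximizer,

$$\alpha|a(\hat\theta)^Hu|^2+o(1)=|a(\hat\theta)^H\hat u|^2\ge|u^H\hat u|^2=\alpha+o(1).$$

As $\alpha>0$, we get $|a(\hat\theta)^Hu|\to1$. Together with (4), this completes the proof of Corollary 1.

For the ULA, let $\phi\in[-\pi/2,\pi/2]$ be congruent to $\pi d(\cos\hat\theta-\cos\theta_0)$ modulo $\pi$. For $\phi\ne0$,

$$|a(\hat\theta)^Hu|=\left|\frac{\sin n\phi}{n\sin\phi}\right|\le\frac{\pi}{2n|\phi|}.$$

Hence $n\phi$ is bounded. A nonzero limit point $t$ would satisfy $|\sin t|=|t|$, which is impossible, so $n\phi\to0$.

Every limit point $\theta$ of $\hat\theta$ therefore has $d(\cos\theta-\cos\theta_0)\in\mathbb Z$, and identifiability gives $\hat\theta\to\theta_0$. Consequently $\phi=\pi d(\cos\hat\theta-\cos\theta_0)$ for large $n$, which gives the second limit. The last assertion follows because $\arccos$ is Lipschitz near any point of $(-1,1)$. ∎

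## IV. CONCLUSION

We have derived the consistency of single-source MUSIC with randomly missing data, under (A1)–(A3) and above the threshold of [1], from one resolvent interpolation. The same interpolation gives the limiting accuracy of the leading singular vector on both sides of the threshold. The only result borrowed from random matrix theory is an upper bound on the norm of the noise.

## APPENDIX
## THE RANDOM MATRIX RESULT

The constant $\alpha$ is the known overlap for a rank-one signal in white noise [6], evaluated at the reduced signal-to-noise ratio $s=p\sigma^2$ as in [1], [8].

**Theorem 2:** Assume (A1)–(A3), with any $p\in(0,1]$. Let $\mathcal A_n$ be a deterministic set of unit vectors in $\mathbb C^n$ whose size is at most polynomial in $n$. Then

$$\max_{a\in\mathcal A_n}\Big|\,|a^H\hat u|^2-\alpha|a^Hu|^2\Big|\xrightarrow{\rm a.s.}0 .$$

In particular, $|u^H\hat u|^2\to\alpha$ almost surely, and $a^H\hat u\to0$ almost surely for any deterministic sequence of unit vectors $a\perp u$.

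The proof has four steps.

1. We remove the mask from the signal and bound the second eigenvalue.
2. We bound linear and quadratic forms in one snapshot.
3. We find the limit of the resolvent by interpolation.
4. We read off $\hat u$ from that limit.

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ for a scalar random variable $\xi$ and $q\ge2$. Constants may depend on $q$ and on fixed parameters, but not on $n$ or on row and column indices. We use two classical facts.

*Fact 1 (Burkholder's inequality [14], followed by Minkowski's).* Complex martingale differences $\xi_k$ satisfy

$$\Big\|\sum_k\xi_k\Big\|_q\le C_q\Big(\sum_k\|\xi_k\|_q^2\Big)^{1/2}.$$

*Fact 2 (Norm of a noise matrix [15], [16, Theorem 5.9]).* If an $n\times m$ matrix $W$ satisfies (A1) and (A2), then $\limsup\|W\|\le1+\sqrt c$ almost surely.

The version in [16] is stated for truncated entries. Under (A1), truncating $\sqrt mW_{ik}$ at $m^{1/4}$ and recentering changes $W$ by $o(1)$ in norm almost surely. The case $c=0$ follows by appending rows.

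We also use the following consequence of (A3).

$(*)$ If polynomially many random variables have $L^q$ norms at most $C_q\varepsilon$ for every $q$, then their maximum modulus tends to zero almost surely.

Indeed, each exceeds $n^{-\delta/2}$ with probability $O(n^{-q\delta/2})$. For large $q$, the union bound and the Borel–Cantelli lemma apply.

### A. The Mask and the Second Eigenvalue

Write

$$Y:=p^{-1/2}M\odot X=\sqrt s\,uv^H+W+\Delta,$$

where $W=p^{-1/2}M\odot Z$ and $\Delta_{ik}=\sigma p^{-1/2}(M_{ik}-p)u_i\bar v_k$. The matrix $W$ satisfies (A1). Let $y_1,\dots,y_m$ be the columns of $\sqrt s\,uv^H+W$, which are independent. Let $R=YY^H$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, so that $R\hat u=\lambda_1\hat u$.

**Lemma 1:** Almost surely, $\lambda_1$ is bounded,

$$\Big\|R-\sum_ky_ky_k^H\Big\|\to0,\qquad\text{and}\qquad\limsup\lambda_2\le(1+\sqrt c)^2 .$$

*Proof:* Put $T_{il}=\sum_k|v_k|^2(M_{ik}-p)(M_{lk}-p)$. Then $|T_{ii}|\le1$. For $i\ne l$, Fact 1 gives $\|T_{il}\|_{2q}\le C(\sum_k|v_k|^4)^{1/2}\le C\varepsilon$. Now

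$$\|\Delta\|^4\le\|\Delta\Delta^H\|_F^2=\frac{\sigma^4}{p^2}\sum_{i,l}|u_i|^2|u_l|^2T_{il}^2 .$$

The right side has $L^q$ norm at most $C(\sum_i|u_i|^4+\varepsilon^2)\le2C\varepsilon^2$. By $(*)$, $\|\Delta\|\to0$, and the first two assertions follow from Fact 2.

For a unit vector $x\perp u$ we have $\|Y^Hx\|\le\|W\|+\|\Delta\|$. The min-max principle and Fact 2 give the last assertion. ∎

### B. Forms in One Snapshot

Set

$$\Sigma_k=\mathbb E\,y_ky_k^H=\tfrac1mI+s|v_k|^2uu^H,\qquad t_k=\|\Sigma_k\|=\tfrac1m+s|v_k|^2 .$$

Since $v$ is a unit vector, $\varepsilon^2\ge1/m$, and

$$\sum_k\Sigma_k=I+suu^H,\qquad\sum_kt_k=1+s,\qquad t_k\le C\varepsilon^2 . \tag{5}$$

**Lemma 2:** For a deterministic vector $b$ and matrix $B$,

$$\|b^Hy_k\|_q\le C\sqrt{t_k}\,\|b\|,\qquad\big\|y_k^HBy_k-\tfrac1m\operatorname{tr}B\big\|_q\le C\varepsilon\|B\| .$$

*Proof:* Write $y_k=\sqrt s\,\bar v_ku+w$. Fact 1 gives $\|b^Hw\|_q\le C\|b\|/\sqrt m$, which proves the first bound. It also shows that $\|y_k^HBy_k-w^HBw\|_q\le C\varepsilon\|B\|$.

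Next, $w^HBw-\frac1m\operatorname{tr}B$ is the sum over $i\le n$ of the martingale differences

$$B_{ii}\big(|w_i|^2-\tfrac1m\big)+\bar w_i\sum_{l<i}B_{il}w_l+w_i\sum_{l<i}B_{li}\bar w_l .$$

The rows and columns of $B$ have norm at most $\|B\|$, so each difference has $L^q$ norm at most $C\|B\|/m$. By Fact 1, their sum has $L^q$ norm $O(\sqrt n\,\|B\|/m)=O(\varepsilon\|B\|)$. ∎

### C. Limit of the Resolvent

For $\zeta$ in $\mathcal D=\{\zeta:\operatorname{Im}\zeta>0,\ |\zeta|>\sqrt c\}$, define

$$\kappa=1+\frac c\zeta,\qquad z=\kappa(1+\zeta),\qquad Q=\kappa^{-1}(\zeta I-suu^H)^{-1}.$$

Then $\kappa\neq0$, $z=1+c+\zeta+c/\zeta$, and

$$\operatorname{Im}\kappa\le0,\qquad\operatorname{Im}z=\Big(1-\frac c{|\zeta|^2}\Big)\operatorname{Im}\zeta>0. \tag{6}$$

**Lemma 3:** Almost surely, for every $\zeta\in\mathcal D$,

$$\max_{a,b\in\mathcal A_n}\big|a^H\big[(zI-R)^{-1}-Q\big]b\big|\to0 .$$

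*Proof:* Both matrices are locally Lipschitz in $(\zeta,c)$, uniformly in $n$. It is therefore enough to treat each $\zeta$ in a countable dense set, and we may replace $c$ by $n/m$ in the definitions of $\kappa$, $z$ and $Q$. By Lemma 1 we may also replace $R$ by $\sum_ky_ky_k^H$.

*The interpolation.* Define

$$G_k=\Big(zI-\sum_{l\le k}y_ly_l^H-\kappa\sum_{l>k}\Sigma_l\Big)^{-1},\qquad H_k=\Big(zI-\sum_{l<k}y_ly_l^H-\kappa\sum_{l>k}\Sigma_l\Big)^{-1}.$$

By (6), each matrix $A$ inverted here satisfies $\operatorname{Im}(x^HAx)\ge\|x\|^2\operatorname{Im}z$. So all the inverses exist and have norm at most $1/\operatorname{Im}z$.

The endpoints are $G_m=(zI-R)^{-1}$ and, by (5), $G_0=Q$. Moreover,

$$\tfrac1m\operatorname{tr}G_0=\frac c{\kappa\zeta}+O(1/m)=1-\frac1\kappa+O(1/m). \tag{7}$$

Fix $q$, and let

$$e_k=\sup_{a,b}\|a^H(G_k-G_0)b\|_q,$$

where the supremum is over deterministic unit vectors. By $(*)$, it suffices to prove that $e_m\le C\varepsilon$.

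*One step.* The resolvent identity and the Sherman–Morrison formula give

$$G_{k-1}=H_k+\kappa H_k\Sigma_kH_k+O(t_k^2),\qquad G_k=H_k+\beta_kH_ky_ky_k^HH_k .$$

The $O(\cdot)$ term is bounded deterministically in operator norm, and

$$\beta_k=\frac1{1-y_k^HH_ky_k}=1+y_k^HG_ky_k . \tag{8}$$

Subtracting,

$$G_k-G_{k-1}=\kappa H_k(y_ky_k^H-\Sigma_k)H_k+(\beta_k-\kappa)H_ky_ky_k^HH_k+O(t_k^2). \tag{9}$$

We multiply (9) by $a^H$ on the left and by $b$ on the right, and bound the three terms. Note that $H_k$ and $G_{k-1}$ depend only on $y_1,\dots,y_{k-1}$, so Lemma 2 applies conditionally on these columns.

The first term is a martingale difference. Its $L^q$ norm is at most $Ct_k$, by Lemma 2 and the Cauchy–Schwarz inequality. By Fact 1 and (5), its partial sums have $L^q$ norm at most $C\varepsilon$. The third terms sum to $O(\varepsilon^2)$.

For the second term, let $\tau_{k-1}=\frac1m\operatorname{tr}(G_{k-1}-G_0)$. A trace is a sum of $n$ diagonal entries, so $\|\tau_{k-1}\|_q\le(n/m)e_{k-1}$. From (7), (8) and $\|H_k-G_{k-1}\|\le Ct_k$,

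$$\begin{aligned}\beta_k-\kappa&=\kappa\beta_k\big(y_k^HH_ky_k-1+1/\kappa\big)\\&=\kappa\beta_k\Big[\big(y_k^HH_ky_k-\tfrac1m\operatorname{tr}H_k\big)+\tau_{k-1}+O(t_k)\Big].\end{aligned}$$

Also $|\beta_k|\le1+C\|y_k\|^2$ by (8), and this has bounded moments by Lemma 2 with $B=I$.

Apply Hölder's inequality, conditionally on $y_1,\dots,y_{k-1}$, to four factors: $\beta_k$, the square bracket, $a^HH_ky_k$ and $y_k^HH_kb$. By Lemma 2 with exponent $4q$, the second term has conditional $L^q$ norm at most $Ct_k(\varepsilon+|\tau_{k-1}|)$. Its unconditional $L^q$ norm is therefore at most $Ct_k(\varepsilon+e_{k-1})$.

*The recursion.* Summing (9) and using (5), we obtain

$$e_0=0,\qquad e_k\le C\varepsilon+C\sum_{l\le k}t_l\,e_{l-1}.$$

By induction, $e_k\le C\varepsilon\prod_{l\le k}(1+Ct_l)$. Hence $e_m\le C\varepsilon\exp(C(1+s))$, as required. ∎

### D. Proof of Theorem 2

We may assume that $u\in\mathcal A_n$. Fix a realization for which Lemmas 1 and 3 hold.

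*1) Above the threshold ($s>\sqrt c$):* This is the only case used in Section III. For small $\eta>0$, take $\zeta=s+\mathrm j\eta\in\mathcal D$ and set

$$x=\mathrm j\eta\kappa\,(zI-R)^{-1}u .$$

Below, $o(1)$ refers to $n\to\infty$ with $\eta$ fixed, and the constants in $O(\eta)$ depend only on $s$ and $c$. Since $\mathrm j\eta\kappa\,Qu=u$, Lemma 3 gives

$$\max_{a\in\mathcal A_n}|a^Hx-a^Hu|=o(1). \tag{10}$$

Take imaginary parts in $x^H(zI-R)x=\mathrm j\eta\kappa\,x^Hu$. By (6) and (10),

$$\|x\|^2=\frac{\operatorname{Re}\kappa}{1-c/|\zeta|^2}+o(1)=\frac1\alpha+O(\eta)+o(1). \tag{11}$$

As $\eta\to0$, the point $z$ tends to

$$1+c+s+\frac cs=(1+\sqrt c)^2+\frac{(s-\sqrt c)^2}{s}.$$

By Lemma 1, for small $\eta$ and large $n$, the distance from $z$ to each of $\lambda_2,\dots,\lambda_n$ is at least $(s-\sqrt c)^2/(2s)$. Expanding $x$ in eigenvectors of $R$ therefore gives

$$\|x-\omega\hat u\|=O(\eta),\qquad\omega=\hat u^Hx .$$

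Now (11) gives $|\omega|^2=1/\alpha+O(\eta)+o(1)$, and (10) gives $\omega\,a^H\hat u=a^Hu+O(\eta)+o(1)$ uniformly on $\mathcal A_n$. Hence

$$\max_{a\in\mathcal A_n}\Big|\,|a^H\hat u|^2-\alpha|a^Hu|^2\Big|=O(\eta)+o(1).$$

Let $n\to\infty$ and then $\eta\to0$.

*2) At or below the threshold ($0<s\le\sqrt c$):* Here $\alpha=0$ and $c>0$. By Lemma 2 and $(*)$, we may assume that $\|y_1\|^2\to c$. By Lemma 1, $\lambda_1$ is then bounded and $\liminf\lambda_1\ge c$. It thus suffices to prove the claim along any subsequence on which $\lambda_1\to\ell>0$.

Take $z=\ell+\mathrm j\eta$ with $\eta>0$, and let $\zeta$ be a root of larger modulus of $z=1+c+\zeta+c/\zeta$. The two roots have product $c$, so $|\zeta|\ge\sqrt c$. The identity in (6) then forces $\zeta\in\mathcal D$. By the spectral theorem and Lemma 3, uniformly on $\mathcal A_n$,

$$\frac{\eta\,|a^H\hat u|^2}{|z-\lambda_1|^2}\le-\operatorname{Im}\,a^H(zI-R)^{-1}a\le\|Q\|+o(1). \tag{12}$$

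For $r\in\{0,s\}$, both $\operatorname{Im}\zeta$ and $|\zeta|-\sqrt c$ are at most $|\zeta-r|$. So (6) gives

$$\eta=\operatorname{Im}\zeta\,\big(|\zeta|-\sqrt c\big)\frac{|\zeta|+\sqrt c}{|\zeta|^2}\le\frac2{\sqrt c}\,|\zeta-r|^2 .$$

Also $1/|\kappa|=|1+\zeta|/|z|$ stays bounded as $\eta\to0$, because $\ell>0$. Therefore

$$\|Q\|=\max_{r\in\{0,s\}}\frac1{|\kappa|\,|\zeta-r|}=O(\eta^{-1/2}).$$

Since $|z-\lambda_1|\to\eta$, (12) yields $\limsup\max_{a\in\mathcal A_n}|a^H\hat u|^2=O(\sqrt\eta)$. Letting $\eta\to0$ completes the proof. ∎
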